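\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\tth}{\theta^{*}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\oy}{\overline{y}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Utility Bound for Optimal Bagging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Multiple Instance Regression (MIR), the training data is split into bags, and the learner sees one label per bag without being told which instance it belongs to. Agarwal, Makhija, Saket and Raghuveer bounded the error of linear regression on such data in terms of the $k$-means objective of the bags over the expected labels. We give a short proof of their theorem, by comparing the training loss of the true model with that of the fitted one. The theorem as they state it follows from one inequality and one expectation. One more step gives the best possible constants, correcting a factor in the original analysis. The same comparison also handles the aggregate-level loss for MIR, and the bag-level loss for Learning from Label Proportions (LLP).
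\end{abstract}

\section{Introduction}

When individual labels are sensitive or expensive, a learner may have to work with \emph{aggregate labels}. An aggregator divides the instances into disjoint \emph{bags}, and publishes the feature-vectors together with a single \emph{bag-label} for each bag. In multiple instance regression (MIR) this is the label of a hidden member of the bag, which we take to be uniformly random. In learning from label proportions (LLP) it is the mean label of the bag. The quality of the trained model depends on which instances are put together, and so the aggregator needs a criterion for choosing the bags.

The main theorem of \citet{AMSR24}, their Theorem~1, supplies such a criterion for MIR. If every instance is given the label of its bag and a linear model is fitted by least squares, then the expected error is bounded by an affine function of the $k$-means objective of the bags over the expected labels. Minimizing the bound is therefore a one-dimensional clustering problem. In this paper we show that the bound can be read off from the training loss, without solving for the estimator.

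\paragraph{Outline} Section~\ref{results} describes the model and states the bounds. Section~\ref{pf:inst} contains the entire proof of the main theorem, followed by examples showing that its constants are optimal. Sections~\ref{pf:llp} and~\ref{pf:agg} apply the argument to the other two losses studied by \citet{AMSR24}.

\subsection{Related Work}

MIR is due to \citet{RP01}. The link between bagging and $k$-means over the labels was established by \citet{JFM24} for the instance-level loss in LLP, through a bias--variance decomposition of the estimator. \citet{AMSR24} extended it to MIR.\footnote{A conference version appeared as \citet{AMSR25}. All our numbering, and our comments on constants, refer only to the arXiv version of November 2024.} Theirs is the only earlier proof of the MIR bound that we know of. It writes the estimator in closed form using a random $n\times n$ attribution matrix, and splits the error into a signal part and a noise part. The first is evaluated by computing moments of this matrix and factoring its mean, and the second is bounded through operator and Frobenius norms. This takes three propositions and two lemmas, none of which is used here.

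Our tools are standard. Comparing the loss at the estimator with the loss at the truth is the ``basic inequality'' method for least squares \citep{vdG00}. To sharpen the constant, we use the classical count of residual degrees of freedom \citep{SL03}, and the observation of \citet{JCMBF24} that the instance-level loss dominates the bag-level loss by convexity. We derive each of these facts where it is needed.

\subsection{Our Results}\label{results}

We work in the model of \citet{AMSR24}. The feature-vectors $x_1,\dots,x_n\in\R^d$ are the rows of a fixed matrix $X$ of rank $d$. The labels are $y_i=\ty_i+\gamma_i$, where $\ty_i=x_i^T\tth$ and the noise satisfies $\E[\gamma]=0$ and $\E[\gamma\gamma^T]=\sigma^2I$. It need not be Gaussian. For given $m$ and $k$, a \emph{bagging} is a fixed partition $B=\{B_1,\dots,B_m\}$ of $[n]$ into bags of size at least $k$. Write
\[
c_l=\frac{1}{|B_l|}\sum_{i\in B_l}x_i,\qquad
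\mu_l=\frac{1}{|B_l|}\sum_{i\in B_l}\ty_i,\qquad
v_l=\frac{1}{|B_l|}\sum_{i\in B_l}(\ty_i-\mu_l)^2
\]
for the centroid of bag $l$, and the mean and variance of its expected labels. The $k$-means objective of $B$ is
\begin{equation}\label{eq:W}
W(B):=\sum_{l=1}^m|B_l|\,v_l
=\|\ty\|_2^2-\sum_{l=1}^m\frac{\big(\sum_{i\in B_l}\ty_i\big)^2}{|B_l|}.
\end{equation}
Let $\oy\in\R^m$ be the vector of bag-labels. In LLP, $\oy_l$ is the mean of the $y_i$ over $B_l$. In MIR, $\oy_l=y_{j_l}$, where $j_l$ is uniform on $B_l$ and $(j_1,\dots,j_m)$ is independent of $\gamma$. Expectations are over the noise and these indices.

\subsubsection{MIR, Instance-level loss}

\begin{definition}[Instance-level loss]\label{def:inst}
The instance-level estimator $\hth$ is the minimizer of
\[
L(\theta)=\sum_{l=1}^m\sum_{i\in B_l}(\oy_l-x_i^T\theta)^2 .
\]
\end{definition}

The following is the main theorem of \citet{AMSR24}, with explicit constants.

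\begin{theorem}\label{thm:inst}
Let $\lambda=\lambda_{\min}(X^TX)$ and $N=n-k\max(m-d,0)$. In MIR, for every bagging $B$, the instance-level estimator satisfies
\begin{equation}\label{eq:main}
\E\big[\|\hth-\tth\|_2^2\big]\le\frac{2W(B)+N\sigma^2}{\lambda}
=C_1\left(C_2-\sum_{l=1}^m\frac{\big(\sum_{i\in B_l}\ty_i\big)^2}{|B_l|}\right),
\end{equation}
where $C_1=2/\lambda$ and $C_2=\|\ty\|_2^2+N\sigma^2/2$ do not depend on $B$.
\end{theorem}

The equality in \eqref{eq:main} is just \eqref{eq:W}. When all bags have size $k$, we have $N=k\min(m,d)$.

The original statement leaves $C_1$ and $C_2$ unspecified. Its proof arrives at the same $C_1$, and at $C_2$ with $d$ in place of $N$, but that value is too small. For example, take $d=1$, all $x_i=1$, and bags of size $k$. Then $W(B)=0$, $\lambda=n$, and $\hth$ is the mean of the $m$ bag-labels, so the error is $\sigma^2/m=k\sigma^2/\lambda$. The factor is lost in the proof of Proposition~10 of \citet{AMSR24}, which takes the squared operator norm of the attribution matrix to be $1$, whereas it is $\max_l|B_l|$. This does not affect their theorem as stated, or the reduction to clustering. Proposition~\ref{prop:sharp} shows that $N$ is the smallest valid coefficient for every $n,m,k,d$.

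\subsubsection{LLP, Bag-level loss}

For a linear model, the mean prediction over a bag equals the prediction at its centroid. The bag-level and aggregate-level losses of \citet{AMSR24} are thus the same function.

\begin{definition}[Bag-level and aggregate-level loss]\label{def:cent}
The centroid estimator $\hth_c$ is the minimizer of
\[
L_c(\theta)=\sum_{l=1}^m(\oy_l-c_l^T\theta)^2 .
\]
When discussing $\hth_c$, we assume that $F=\sum_l c_lc_l^T$ is invertible, and write $\kappa=\lambda_{\max}(F)/\lambda_{\min}(F)$.
\end{definition}

\begin{theorem}\label{thm:llp}
In LLP, for every bagging into bags of size $k$,
\[
\E\big[\|\hth_c-\tth\|_2^2\big]\le\frac{d\sigma^2}{k\,\lambda_{\min}(F)} .
\]
\end{theorem}

Since $1/\lambda_{\min}(F)\le\kappa^2/\lambda_{\max}(F)$, this implies the bound $\sigma^2\kappa^2m/k$ of \citet[Theorem~2]{AMSR24} whenever $\lambda_{\max}(F)\ge d/m$. That bound does require some normalization of the features: if $d=1$ and all $x_i=\varepsilon$, then $\kappa=1$, while the error is $\sigma^2/(n\varepsilon^2)$.

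\subsubsection{MIR, Aggregate-level loss}

\begin{theorem}\label{thm:agg}
In MIR, for every bagging,
\[
\E\big[\|\hth_c-\tth\|_2^2\big]\le\frac{d\sigma^2+\sum_{l=1}^m v_l}{\lambda_{\min}(F)} .
\]
\end{theorem}

This is the full version of Theorem~3 of \citet{AMSR24}, from their appendix, with the noise term reduced from $n\sigma^2$ to $d\sigma^2$. For bags of size $k$ we have $\sum_l v_l=W(B)/k$. Their form $C_1\kappa^2(C_2+W(B))$ then follows with $C_2=kd\sigma^2$, and with $C_1$ the largest value of $1/(k\lambda_{\max}(F))$ over the finitely many baggings with $F$ invertible.

\section{Utility analysis}

\subsection{MIR, Instance-level loss}\label{pf:inst}

\begin{proof}[Proof of Theorem~\ref{thm:inst}]
The loss $L$ is a quadratic with Hessian $2X^TX$, and its gradient vanishes at $\hth$. Hence
\begin{equation}\label{eq:basic}
\lambda\,\|\hth-\tth\|_2^2\le\|X(\hth-\tth)\|_2^2=L(\tth)-L(\hth).
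\end{equation}
The bag-label $\oy_l=\ty_{j_l}+\gamma_{j_l}$ has mean $\mu_l$ and variance $v_l+\sigma^2$. Hence
\begin{equation}\label{eq:truth}
\E[L(\tth)]=\sum_{l=1}^m\sum_{i\in B_l}\big((\mu_l-\ty_i)^2+v_l+\sigma^2\big)=2W(B)+n\sigma^2 .
\end{equation}
As $L(\hth)\ge0$, this proves \eqref{eq:main} with $n$ in place of $N$, which is already the theorem as stated by \citet{AMSR24}.

To lower $n$ to $N$, we use the fact that $d$ parameters cannot fit the noise in more than $d$ bag-labels. Let $Q$ be the orthogonal projection of $\R^m$ whose kernel is $\{(c_l^T\theta)_{l\in[m]}:\theta\in\R^d\}$, a subspace of dimension at most $d$. Convexity of the square within each bag gives $L(\theta)\ge kL_c(\theta)\ge k\|Q\oy\|_2^2$ for every $\theta$. Conditionally on the indices $j_1,\dots,j_m$, which are distinct, $\oy$ has covariance $\sigma^2I$, and so $Q\oy$ has covariance $\sigma^2Q$. Therefore
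\begin{equation}\label{eq:dof}
\E\big[\|Q\oy\|_2^2\big]\ge\sigma^2\tr Q\ge\sigma^2\max(m-d,0).
\end{equation}
Thus $\E[L(\hth)]\ge(n-N)\sigma^2$, and \eqref{eq:main} follows from \eqref{eq:basic} and \eqref{eq:truth}.
\end{proof}

\subsubsection{Optimality of the constants}

We now check that the short argument loses nothing in the worst case.

\begin{proposition}\label{prop:sharp}
Fix positive integers $n,m,k,d$ with $n\ge\max(mk,d)$. Suppose that, in MIR,
\[
\E\big[\|\hth-\tth\|_2^2\big]\le\frac{aW(B)+b\sigma^2}{\lambda}
\]
for all $X$, $\tth$, $\sigma$ and $B$ with these parameters. Then $b\ge N$. If $k,d\ge2$, then also $a\ge2$.
\end{proposition}

\begin{proof}
Let $B_2,\dots,B_m$ have size $k$, and let $B_1$ hold the remaining instances. Let $u_l\in\R^n$ be the indicator vector of $B_l$ divided by $\sqrt{|B_l|}$. In both examples $X$ has orthonormal columns, of which we specify the first few. Then $\lambda=1$ and $\hth=X^T\sum_l\sqrt{|B_l|}\,\oy_l\,u_l$.

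For the first claim, let $r=\min(m,d)$, start $X$ with the columns $u_1,\dots,u_r$, and set $\tth=0$. Then $W(B)=0$, and $\hth_l=\sqrt{|B_l|}\,\oy_l$ for $l\le r$. The error is at least $\sigma^2\sum_{l\le r}|B_l|=N\sigma^2$.

For the second, start $X$ with the columns $w,u_1$, where $w$ is a unit vector supported on $B_1$ whose entries sum to zero. Set $\tth=(1,0,\dots,0)^T$, so that $\ty=w$ and $W(B)=|B_1|v_1=1$. Then $\hth_1=0$ and $\E[\hth_2^2]=|B_1|(v_1+\sigma^2)\ge1$. The error is at least $2$, so $a+b\sigma^2\ge2$. Now let $\sigma\to0$.
\end{proof}

\paragraph{Unequal bags} If the noise coefficient is allowed to depend on $B$, one can keep the weights $|B_l|$ in the convexity step, obtaining $L(\theta)\ge\sum_l|B_l|(\oy_l-c_l^T\theta)^2$. The argument for \eqref{eq:dof}, applied to $\sqrt{|B_l|}\,\oy_l$ and $\sqrt{|B_l|}\,c_l$, then gives $\E[L(\hth)]\ge\sigma^2\sum_l|B_l|Q'_{ll}$ for an orthogonal projection $Q'$ of rank at least $m-d$. The numbers $1-Q'_{ll}$ lie in $[0,1]$ and sum to at most $d$. So $N$ may be replaced by the total size of the $\min(m,d)$ largest bags. This is at most $\min(n,\,d\max_l|B_l|)$, the coefficient given by the original proof once its operator norm is corrected.

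\subsection{LLP, Bag-level loss}\label{pf:llp}

The loss $L_c$ is a quadratic with Hessian $2F$ and minimum value $\|Q\oy\|_2^2$. In both LLP and MIR we have $\E[\oy_l]=\mu_l=c_l^T\tth$. Arguing as in \eqref{eq:basic}, we get
\begin{equation}\label{eq:cent}
\lambda_{\min}(F)\,\E\big[\|\hth_c-\tth\|_2^2\big]
\le\E\big[L_c(\tth)-L_c(\hth_c)\big]
=\sum_{l=1}^m\Var(\oy_l)-\E\big[\|Q\oy\|_2^2\big].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:llp}]
Here $\oy$ has covariance $(\sigma^2/k)I$, so \eqref{eq:dof} holds with $\sigma^2/k$ in place of $\sigma^2$. The right side of \eqref{eq:cent} is at most $m\sigma^2/k-(m-d)\sigma^2/k=d\sigma^2/k$.
\end{proof}

\subsection{MIR, Aggregate-level loss}\label{pf:agg}

\begin{proof}[Proof of Theorem~\ref{thm:agg}]
Here $\Var(\oy_l)=v_l+\sigma^2$. By \eqref{eq:dof}, the right side of \eqref{eq:cent} is at most $\sum_l v_l+m\sigma^2-(m-d)\sigma^2=\sum_l v_l+d\sigma^2$.
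\end{proof}

\section{Conclusion}

The $k$-means objective governs the utility bound for instance-level MIR because the expected training loss of the true model is exactly twice that objective, plus noise. Subtracting the loss that even the fitted model must incur gives the optimal constants, and the same two steps cover the bag-level and aggregate-level losses. We have treated linear regression with a fixed bagging. It would be interesting to see whether comparing losses also simplifies the results of \citet{AMSR24} on private bagging and on generalized linear models, which we have not considered.

\end{document}
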